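\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Fpop}{F_{\textup{pop}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Convex Optimization in General Norms\\ without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

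\begin{abstract}
We study $(\eps,\delta)$-differentially private minimization of convex losses that are $G$-Lipschitz in an arbitrary norm on $\R^d$. Gopi, Lee, Liu, Shen and Tian bounded the excess risk using the range of a strongly convex regularizer. We show that a regularizer of range $\Theta$ that is uniformly convex of any order $p\ge2$ gives, from $n$ samples, a privacy cost of
\[
O\Par{G\Theta^{1/p}\min\left\{\Par{\frac{d\log(1/\delta)}{n^2\eps^2}}^{1/p},\ \frac{d^{1-1/p}\log^{1/p}(1/\delta)}{n\eps}\right\}}
\]
in both empirical risk minimization (ERM) and stochastic convex optimization (SCO). Their rate is the case $p=2$. For $\ell_p$ norms with $p>2$, the sample size needed for fixed accuracy drops from order $d^{1-1/p}$ to order $\sqrt d$. We also remove the factor $\sqrt{\log d}$ from their privacy cost in $\ell_1$. With matching lower bounds, this determines the minimax rates for all $p\in[1,\infty]$ up to universal constants. Finally, we give an ERM bound that needs no regularizer. When $n\eps\ge d$, it is optimal up to logarithmic factors for every norm and every domain.
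\end{abstract}

\section{Introduction}

The difficulty of minimizing a Lipschitz convex function from samples depends on the geometry of the problem, and mirror descent captures this dependence through a regularizer \cite{NY83}. Strongly convex regularizers are not always the right ones. On the unit ball of $\ell_p^d$ with $p>2$, every such regularizer has range $\Omega(d^{1-2/p})$. The optimal dimension-free rate $n^{-1/p}$ comes instead from $\norm{x}_p^p$, which is only \emph{uniformly} convex. Uniform convexity is also what makes mirror descent nearly optimal for general online problems \cite{SST11}.

Under differential privacy \cite{DR14}, the general theory has so far required strong convexity. Gopi, Lee, Liu, Shen and Tian \cite{GLLST23a} showed that a strongly convex regularizer of range $\Theta$ gives a privacy cost of $O(G\sqrt{\Theta d\log(1/\delta)}/(n\eps))$ in any norm. They asked whether the resulting bounds are tight for $\ell_1$ and for $\ell_p$ with $p>2$. We extend their theorem to uniformly convex regularizers, show that both bounds can be improved, and find the optimal ones.

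Section~\ref{ssec:results} states the results, Section~\ref{ssec:tech} explains the proofs, and Section~\ref{ssec:prior} discusses earlier work.

\subsection{Our results}\label{ssec:results}

Throughout, $\eps\in(0,1]$, $\delta\in(0,\frac12]$ and $\Lambda:=\log\frac4\delta$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, which in particular do not depend on $p$.

\begin{assumption}\label{as:main}
Let $\X\subset\R^d$ be compact and convex, and let $\norm{\cdot}$ be a norm on $\R^d$.
\begin{enumerate}
\item Each sample $s$ defines a convex loss $f(\cdot;s):\X\to\R$ that is $G$-Lipschitz in $\norm{\cdot}$.
\item For some $p\in[2,\infty)$, $\X$ has a \emph{$(p,\Theta)$-regularizer}: a lower semicontinuous convex function $r:\X\to[0,\Theta]$ with
\begin{equation}\label{eq:uc}
r\Par{\frac{x+y}2}\le\frac{r(x)+r(y)}2-\norm{\frac{x-y}2}^p\qquad\text{for all }x,y\in\X.
\end{equation}
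\end{enumerate}
\end{assumption}

For $p=2$ this is the assumption of \cite{GLLST23a}, up to a factor of $2$ in $r$. For a dataset $\D=(s_1,\dots,s_n)$ and a distribution $\mathcal P$, write
\[
F_\D(x):=\frac1n\sum_{i=1}^nf(x;s_i),\qquad \Fpop(x):=\E_{s\sim\mathcal P}f(x;s).
\]
The \emph{ERM error} of an algorithm with output $\hat x$ is the worst case over $\D$ of $\E F_\D(\hat x)-\min_\X F_\D$. Its \emph{SCO error} is the worst case over $\mathcal P$ of $\E\Fpop(\hat x)-\min_\X\Fpop$, where $\D\sim\mathcal P^n$.

\paragraph{Private ERM and SCO.} Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, there are $(\eps,\delta)$-differentially private algorithms with ERM error $O(\alpha_{\rm priv})$ and SCO error $O(\alpha_{\rm priv}+\alpha_{\rm stat})$, where
\[
\alpha_{\rm priv}:=G\Theta^{1/p}\min\left\{\Par{\frac{d\Lambda}{n^2\eps^2}}^{1/p},\frac{d^{1-1/p}\Lambda^{1/p}}{n\eps}\right\},\qquad
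\alpha_{\rm stat}:=G\Theta^{1/p}\min\left\{\frac1{n^{1/p}},\frac{d^{1/2-1/p}}{\sqrt n}\right\}.
\]
\end{theorem}

The first term in $\alpha_{\rm priv}$ is the smaller one when $n\eps\le d$. It is the error of non-private mirror descent after $n^2\eps^2/(d\Lambda)$ steps. At $p=2$ we recover the rates of \cite[Theorem 1]{GLLST23a}.

\paragraph{$\ell_p$ norms.} Let $\kappa_p:=\min\{\frac1{p-1},\log_2(2d)\}$ for $p\in[1,2]$.

\begin{theorem}\label{thm:lp}
Let $p\in[1,\infty]$. Suppose $\X$ has $\ell_p$ diameter at most $D$ and the losses are convex and $G$-Lipschitz in $\ell_p$. Then the errors in Table~\ref{tab} are achievable under $(\eps,\delta)$-differential privacy. If $d\ge288\Lambda$ and $\delta\le c/n^2$ for a small universal $c>0$, then these errors, truncated at $GD$, are optimal up to universal constants in the worst case over domains and losses.
\end{theorem}

\begin{table}[ht]
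\centering
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|c|c|c|c|}
\hline
Regime & ERM in \cite{GLLST23a} & ERM here (optimal) & Extra term for SCO\\
\hline
$1\le p\le2$ & $\dfrac{\sqrt{\kappa_pd\Lambda}}{n\eps}$ & $\dfrac{\sqrt{d\Lambda}}{n\eps}$ & $\sqrt{\dfrac{\kappa_p}{n}}$\\
\hline
$p\ge2$, $n\eps\le d$ & $\dfrac{d^{1-1/p}\sqrt\Lambda}{n\eps}$ & $\Big(\dfrac{\sqrt{d\Lambda}}{n\eps}\Big)^{2/p}$ & none\\
\hline
$p\ge2$, $n\eps\ge d$ & $\dfrac{d^{1-1/p}\sqrt\Lambda}{n\eps}$ & $\dfrac{d^{1-1/p}\Lambda^{1/p}}{n\eps}$ & $\dfrac{d^{1/2-1/p}}{\sqrt n}$\\
\hline
\end{tabular}
\caption{Errors in $\ell_p$ geometry, in units of $GD$ and up to universal constants. The SCO error is the sum of the last two columns.}\label{tab}
\end{table}

The gain in the second row is polynomial. For $p=4$ and $n\eps=d^{3/4}$, the earlier bound is trivial, whereas the optimal error is $\Lambda^{1/4}d^{-1/8}$.

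\paragraph{A bound for every norm and domain.} Even for $p=2$, the quantity $\sqrt{d\Theta}$ can be replaced by a smaller one in ERM. Define
\[
\Gamma:=\inf\left\{\E_{\xi\sim\Nor(0,\Sigma)}\max_{x\in\X}\ip{\xi}{x}\ :\ \norm{v}^2\le v^\top\Sigma v\text{ for all }v\in\R^d\right\}.
\]

\begin{theorem}\label{thm:width}
Let $\X$ have nonempty interior, and assume only the first item of Assumption~\ref{as:main}.
\begin{enumerate}
\item Some $(\eps,\delta)$-differentially private algorithm has ERM error $O(G\Gamma\sqrt\Lambda/(n\eps))$.
\item If $\X$ has a $(2,\Theta)$-regularizer, then $\Gamma\le\sqrt{d\Theta}$.
\item If $n\eps\ge d$ and $\delta\le\eps/6$, there is a family of convex $G$-Lipschitz losses on $\X$ for which every $(\eps,\delta)$-differentially private algorithm has ERM error $\Omega\big(G\Gamma/(n\eps\log^2(2d))\big)$.
\end{enumerate}
\end{theorem}

The gap in item 2 can be polynomial. Let $\X$ be the unit ball of $\max\{\norm u_\infty,\norm v_2\}$ on $\R^k\times\R^{d-k}$ with $k=\lceil\sqrt d\rceil$. Taking $\Sigma=I$ gives $\Gamma\lesssim\sqrt d$. Applying \eqref{eq:uc} to one coordinate at a time gives $\Theta\ge k$, so $\sqrt{d\Theta}\ge d^{3/4}$.

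Our results concern sample complexity. Unlike \cite{GLLST23a}, we do not bound running times, and the constant in Theorem~\ref{thm:main} is large.

\subsection{Our techniques}\label{ssec:tech}

The exponential mechanism with a $(p,\Theta)$-regularizer yields the second term of $\alpha_{\rm priv}$. That term is trivial for $n\eps\le d^{1-1/p}$, so the first term needs a different algorithm. We repeatedly shrink a public convex set while keeping a good point inside it, in the spirit of iterative localization \cite{FKT20}. There are two ingredients.

The first is a sensitivity estimate. A regularized empirical minimizer on $k$ samples has error of order $k^{-1/p}$, and it can move by $k^{-1/p}$ when one sample changes. Suppose, however, that $z$ is any affine map from the domain into a Euclidean unit ball of dimension $m$. A quadratic penalty on $z$, small enough to preserve the error, makes $z$ move by only $k^{-1/2}$. Averaging over $n/k$ disjoint groups, as in sample-and-aggregate \cite{NRS07}, gives sensitivity $\sqrt k/n$. Gaussian noise then locates $z$ to constant accuracy with $k\approx n^2\eps^2/(m\Lambda)$.

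The second ingredient handles the fact that shrinking a Euclidean diameter need not reduce $\Theta$. To reduce $\Theta$, we shrink the set in the norm whose unit ball is $\X-\X$, and this norm is arbitrary. Milman's quotient of subspace theorem \cite{Mil85} splits any normed space into a nearly Euclidean piece and two pieces of much smaller dimension. We show that halving the diameter in the whole space reduces, with auxiliary variables, to $21$ halvings in the pieces. Recursing on the small pieces loses only a constant factor.

The base case is an exponential mechanism that fixes a few linear functionals and minimizes over all other directions. Applying it along nearly Euclidean sections of $\ell_1^d$ gives the first row of Table~\ref{tab}. For Theorem~\ref{thm:width}, we run noisy dual averaging with the Gaussian-smoothed potential of \cite{ALST14}. The effect of the noise is controlled by the Laplacian of that potential.

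\subsection{Prior work}\label{ssec:prior}

\paragraph{Upper bounds.} The optimal Euclidean rates are due to \cite{BST14,BFTT19}, and \cite{GLL22} attained them by a regularized exponential mechanism. The $\ell_p$ problem was studied in \cite{AFKT21,BGN21}, and general norms in \cite{GLLST23a}. Later work improved the oracle complexity of sampling \cite{GLLST23b,GST26}. To our knowledge, the second column of Table~\ref{tab} was the best available for general Lipschitz losses, apart from the bound $d/(n\eps)$ that holds under pure privacy.

\paragraph{Lower bounds.} For $p\in[1,2]$, see \cite{BST14,AFKT21,BGN21}. For $p>2$, Voitovych et al.\ \cite{VHADLR25}, improving on \cite{ABGMU22}, proved the SCO lower bound $\min\{(d/n^2\eps^2)^{1/p},d^{1-1/p}/(n\eps),1\}$ and listed the minimax rate as open. Theorem~\ref{thm:main} shows that their dependence on $n$, $d$ and $\eps$ is correct. Our lower bound adds only the factor $\Lambda^{1/p}$. It uses fingerprinting \cite{DSSUV15}, group privacy as in \cite{SU16}, and a block construction as in \cite{GGKKM24}.

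\paragraph{Gaussian width and volume.} Talwar, Thakurta and Zhang \cite{TTZ14} brought Gaussian width to private ERM. Their formal bound for nonsmooth losses also involves the range of a strongly convex potential, which Theorem~\ref{thm:width} eliminates. Volumetric lower bounds for private linear queries go back to \cite{HT10}, and optimized Gaussian noise for mean estimation is studied in \cite{NT24}. The comparison between $\Gamma$ and volume that we use is due to \cite{DNTT18}.

\section{Preliminaries}

\paragraph{Notation.} We write $|\cdot|$ for a Euclidean norm and $\norm\cdot_*$ for the dual of $\norm\cdot$. Two datasets are \emph{neighbors} if one arises from the other by replacing a sample. Arbitrary choices in algorithms are made by fixed measurable rules. By \eqref{eq:uc},
\begin{equation}\label{eq:diam}
\diam_{\norm\cdot}\X\le2\Theta^{1/p}.
\end{equation}

\paragraph{Optimization.} We use two standard facts.

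\begin{fact}[\cite{BE02}]\label{f:gen}
Let $X_\D\in\X$ be a random point depending on $\D$. If $\E f(X_\D;s)-\E f(X_{\D'};s)\le\gamma$ for all $s$ and all neighbors $\D,\D'$, then $\E[\Fpop(X_\D)-F_\D(X_\D)]\le\gamma$ for $\D\sim\mathcal P^n$.
\end{fact}

\begin{fact}[\cite{dKL18}]\label{f:gibbs}
If $\Psi$ is bounded and convex on a compact convex set of dimension at most $m$, and $\zeta$ has density proportional to $e^{-\beta\Psi}$ on that set, then $\E\Psi(\zeta)\le\inf\Psi+m/\beta$.
\end{fact}

\paragraph{Convex geometry.} The Pr\'ekopa--Leindler inequality states that nonnegative measurable functions with $h(\frac{u+v}2)\ge\sqrt{h_1(u)h_2(v)}$ for all $u,v$ satisfy $\int h\ge(\int h_1\int h_2)^{1/2}$. We also need weakened forms of two classical theorems.

\begin{proposition}[Quotient of subspace theorem; \cite{Mil85}, {\cite[Chapter 8]{Pis89}}]\label{p:qs}
Let $Y$ be a finite-dimensional normed space and $\theta\in(0,\frac12]$. There are subspaces $Y_2\subseteq Y_1\subseteq Y$ with $\dim(Y_1/Y_2)\ge(1-\theta)\dim Y$, and a Euclidean norm on $Y_1/Y_2$ with $|y|\le\norm y_{Y_1/Y_2}\le\kappa|y|$, where $1\le\kappa\lesssim\theta^{-3}$.
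\end{proposition}

\begin{proposition}[\cite{GG84}]\label{p:gg}
For every $t\ge1$, there is a subspace of $\R^d$ of codimension at most $d/t$ on which $\norm v_2\lesssim td^{-1/2}\norm v_1$.
\end{proposition}

\paragraph{Privacy.} A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private if $\Pr[\mathcal M(\D)\in S]\le e^\eps\Pr[\mathcal M(\D')\in S]+\delta$ for all events $S$ and neighbors $\D,\D'$. We then simply call it \emph{private}. If $\D$ and $\D'$ differ in $g$ samples, \emph{group privacy} gives $\Pr[\mathcal M(\D)\in S]\le e^{g\eps}(\Pr[\mathcal M(\D')\in S]+g\delta)$. Privacy parameters add under adaptive composition. An adaptive sequence of private mechanisms run on fixed disjoint parts of the dataset is private.

\begin{fact}[\cite{DR14,DRS22}]\label{f:gauss}
Suppose $T$ adaptively chosen vector statistics each change by at most $\Delta$ in Euclidean norm between neighbors. Releasing them with independent $\Nor(0,\sigma^2I)$ noise is private for $\sigma=\Delta\sqrt{2T\Lambda}/\eps$.
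\end{fact}

\begin{fact}[{\cite[Lemma 4.14]{BNSV15}}]\label{f:resample}
Running a private algorithm on $k\le n/2$ samples drawn with replacement from a dataset of size $n$ is $(6\eps k/n,\ 4e^{6\eps k/n}\delta k/n)$-differentially private. Hence a private algorithm with SCO error $\alpha$ on $\lfloor n/12\rfloor$ samples yields a private algorithm with ERM error $\alpha$ on $n$ samples.
\end{fact}

\section{Private localization in general norms}

Assumption~\ref{as:main} holds throughout this section. A \emph{state} is a nonempty compact convex set $C$ in some finite-dimensional space, together with an affine map $x:C\to\X$. This allows auxiliary variables. A \emph{step} receives a public state, a public affine map $z:C\to Y$ into a vector space, and a dataset. It returns a nonempty compact convex set $C'\subseteq C$. Its \emph{cost} is
\[
\E\min_{w\in C'}\Fpop(x(w))-\min_{w\in C}\Fpop(x(w)),
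\]
where the dataset is drawn i.i.d.\ from $\mathcal P$. Its \emph{empirical cost} is defined in the same way for a fixed dataset, with $F_\D$ in place of $\Fpop$.

Suppose private steps are run in sequence on disjoint parts of the sample. Then the sequence is private. Also, the cost bounds add, because each step's data is independent of the state it receives.

\subsection{Two basic steps}

\begin{lemma}[Stability]\label{l:stab}
Let $C$ be a state, $z$ an affine map from $C$ to a Euclidean space, $\mu>0$ and $a\ge0$. For neighbors $S,S'$ of size $k$, let $w,w'$ minimize $H_S,H_{S'}$ over $C$, where $H_S:=(F_S+\mu r)\circ x+a|z|^2$. Then
\[
\norm{x(w)-x(w')}\le2\Par{\frac G{\mu k}}^{\frac1{p-1}},\qquad a|z(w)-z(w')|^2\le\frac{2G}k\norm{x(w)-x(w')}.
\]
\end{lemma}
\begin{proof}
Put $u=\frac12\norm{x(w)-x(w')}$ and $v=|z(w)-z(w')|$. Since $H_S(w)\le H_S(\frac{w+w'}2)$, \eqref{eq:uc} gives $H_S(w')-H_S(w)\ge2\mu u^p+av^2/2$. Add the corresponding inequality for $S'$. As $F_S-F_{S'}$ is $\frac{2G}k$-Lipschitz, we get $4\mu u^p+av^2\le4Gu/k$, which implies both claims.
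\end{proof}

The first step fixes the value of $z$ exactly. It is effective in low dimension.

\begin{lemma}[Pinning]\label{l:pin}
Let $m>0$ be real with $\dim Y\le m$, and put $P:=G\Theta^{1/p}m^{1-1/p}\Lambda^{1/p}/(n\eps)$. Each of the following is achieved by a private step on $n$ samples that returns a fiber $C_\zeta:=\{w\in C:z(w)=\zeta\}$:
\begin{enumerate}
\item empirical cost $O(P)$;
\item cost $O(P+G(\Theta/n)^{1/p})$;
\item cost $O(P+G\Theta^{1/p}m^{1/2-1/p}/\sqrt n)$, provided $z$ is injective.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $z(C)$ is not a point. For a parameter $0<\eta\le\eta_0:=\eps/(20\Lambda^{1/p})$, set
\[
t=(\Theta/m)^{1/p},\qquad\beta=\frac{n\eta}{Gt},\qquad\mu=\frac1{\beta t^p},\qquad\Psi_\D(\zeta)=\min_{w\in C_\zeta}(F_\D+\mu r)(x(w)).
\]
The function $\Psi_\D$ is bounded and convex. The step draws $\zeta$ from the density $\nu_\D\propto e^{-\beta\Psi_\D}$ on $z(C)$, with respect to Lebesgue measure on the affine hull.

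Let $x_\D(\zeta)$ be the value of $x$ at the minimum, which is unique by \eqref{eq:uc}. Since $G/(\mu n)=\eta t^{p-1}$, Lemma~\ref{l:stab} on $C_\zeta$ with $a=0$ gives, for neighbors $\D,\D'$,
\begin{equation}\label{eq:fiber}
\norm{x_\D(\zeta)-x_{\D'}(\zeta)}\le2t\eta^{1/(p-1)}\le2t.
\end{equation}

\emph{Concentration.} We use the Pr\'ekopa--Leindler argument of \cite{Mau91,BL00}. Taking the midpoint of minimizers in two fibers shows that
\[
\Psi_\D\Par{\frac{\zeta+\zeta'}2}\le\frac{\Psi_\D(\zeta)+\Psi_\D(\zeta')}2-\mu\norm{\frac{x_\D(\zeta)-x_\D(\zeta')}2}^p.
\]
Let $\phi:\X\to\R$ be $1$-Lipschitz, and let $M$ be a median of $\phi\circ x_\D$ under $\nu_\D$. For $u>0$, put $A_1=\{\phi\circ x_\D\le M\}$ and $A_2=\{\phi\circ x_\D\ge M+2ut\}$. Pr\'ekopa--Leindler applies to $h_i=\nu_\D\mathbf 1_{A_i}$ and $h=e^{-u^p}\nu_\D$, and yields $\nu_\D(A_1)\nu_\D(A_2)\le e^{-2u^p}$. The lower tail is symmetric. Thus $W:=|\phi\circ x_\D-M|/(2t)$ satisfies
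\begin{equation}\label{eq:tail}
\nu_\D(W\ge u)\le4e^{-2u^p},\qquad\E_{\nu_\D}e^W\le e+\int_1^\infty4e^{-u}\,du\le e^2.
\end{equation}
In particular, $\phi\circ x_\D$ has variance $O(t^2)$.

\emph{Privacy.} Take $\phi=\frac n{2G}(F_{\D'}-F_\D)$. By optimality in each fiber,
\[
\phi(x_{\D'}(\zeta))\le\frac n{2G}\Par{\Psi_{\D'}(\zeta)-\Psi_\D(\zeta)}\le\phi(x_\D(\zeta)).
\]
By \eqref{eq:fiber}, $U:=\beta(\Psi_{\D'}-\Psi_\D-2GM/n)$ therefore satisfies $|U|\le4\eta(1+W)$. Since $4\eta\le1$, Jensen's inequality and \eqref{eq:tail} give $\E_{\nu_\D}e^{|U|}\le e^{12\eta}$, and so $|\log\E_{\nu_\D}e^{-U}|\le12\eta$. Hence the privacy loss $L:=\log(\nu_\D/\nu_{\D'})=U+\log\E_{\nu_\D}e^{-U}$ obeys
\begin{equation}\label{eq:loss}
|L|\le4\eta(4+W).
\end{equation}
Outside an event of $\nu_\D$-probability at most $4e^{-2\Lambda}\le\delta$, we have $W\le\Lambda^{1/p}$ and so $L\le20\eta\Lambda^{1/p}\le\eps$. This proves privacy.

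\emph{Cost.} By Fact~\ref{f:gibbs} and the identity $\mu\Theta=m/\beta$,
\[
\E F_\D(x_\D(\zeta))-\min_CF_\D\circ x\le\mu\Theta+\frac m\beta=\frac{2Gtm}{n\eta}.
\]
Taking $\eta=\eta_0$ proves item 1.

Next, \eqref{eq:loss} gives $(e^{-L}-1)^2\le L^2e^{2|L|}\lesssim\eta^2e^W$. Thus $\E_{\nu_\D}(\nu_{\D'}/\nu_\D-1)^2\lesssim\eta^2$. By Cauchy--Schwarz and the variance bound, the means of $f(x_\D(\zeta);s)$ under $\nu_\D$ and $\nu_{\D'}$ differ by $O(Gt\eta)$. Replacing $x_\D$ by $x_{\D'}$ changes the second mean by at most $2Gt\eta^{1/(p-1)}$, and does not change it if $z$ is injective. By Fact~\ref{f:gen}, the cost is
\[
O\Par{Gt\Par{\frac m{n\eta}+\eta^{1/(p-1)}}}\text{ in general},\qquad O\Par{Gt\Par{\frac m{n\eta}+\eta}}\text{ for injective }z.
\]
Choose $\eta=\min\{\eta_0,(m/n)^{1-1/p}\}$ for item 2, and $\eta=\min\{\eta_0,\sqrt{m/n}\}$ for item 3.
\end{proof}

The second step is effective in high dimension, but needs a Euclidean norm. Define
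\[
\Err(m,n):=G\Par{\frac{\Theta m\Lambda}{n^2\eps^2}}^{1/p},\qquad\text{and note that }\ \Err(m,n)\ge G(\Theta/n)^{1/p}\ \text{ if }m\ge n\eps.
\]

\begin{lemma}[Euclidean shrinking]\label{l:euc}
Let $Y$ be Euclidean with $\dim Y\le m$, where $m\ge n\eps$. Suppose $\diam z(C)\le1$, and let $\lambda\ge1$. There is a private step on $n$ samples, of cost $O(\lambda^{2/p}\Err(m,n))$, whose output always satisfies $\diam z(C')\le1/\lambda$.
\end{lemma}
\begin{proof}
Translate $z$ so that $|z|\le1$ on $C$. Let $k=\lfloor n^2\eps^2/(1152\lambda^2m\Lambda)\rfloor$. If $k=0$, return a single point of $C$; the cost bound follows from \eqref{eq:diam}. Otherwise $1\le k\le n\eps\le\min\{n,m\}$, and
\[
\alpha:=G(\Theta/k)^{1/p}\lesssim\lambda^{2/p}\Err(m,n).
\]
Form $T=\lfloor n/k\rfloor$ disjoint groups $S_1,\dots,S_T$ of $k$ samples, and compute
\[
w_j\in\operatorname*{argmin}_{w\in C}\ F_{S_j}(x(w))+\frac\alpha\Theta r(x(w))+\alpha|z(w)|^2,\qquad\bar w=\frac1T\sum_{j=1}^Tw_j.
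\]
Release $\tilde z=z(\bar w)+\Nor(0,\sigma^2I)$ with $\sigma=4\sqrt{2k\Lambda}/(n\eps)$. Return $C'=\{w\in C:|z(w)-\tilde z|\le\frac1{2\lambda}\}$, or a fixed point of $C$ if this set is empty.

Apply Lemma~\ref{l:stab} with $\mu=\alpha/\Theta$ and $a=\alpha$, so that $G/(\mu k)=(\alpha/G)^{p-1}$. Changing one sample of $S_j$ moves $x(w_j)$ by at most $2\alpha/G$ and $z(w_j)$ by at most $2/\sqrt k$. So $z(\bar w)$ moves by at most $2/(T\sqrt k)\le4\sqrt k/n$, and the step is private by Fact~\ref{f:gauss}.

The two penalties sum to a value in $[0,2\alpha]$, and Fact~\ref{f:gen} applies to $x(w_j)$ with $\gamma=2\alpha$. Therefore $\E\Fpop(x(w_j))\le\min_C\Fpop\circ x+4\alpha$. By convexity the same bound holds for $\bar w$.

The choice of $k$ ensures $3\sigma\sqrt m\le\frac1{2\lambda}$. By Gaussian concentration, $\bar w\in C'$ except with probability $e^{-2m}$. By \eqref{eq:diam}, the exceptional event adds at most $2G\Theta^{1/p}e^{-2m}\le\alpha$ to the cost, as $m\ge k\ge1$. The total is at most $5\alpha$.
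\end{proof}

\subsection{Halving the diameter in an arbitrary norm}

A \emph{halving step} for a normed space $Y$ is a private step which, for every state and every affine $z:C\to Y$ with $\diam z(C)\le1$, always returns $C'$ with $\diam z(C')\le\frac12$. By rescaling $z$, it halves any known bound on the diameter.

\begin{lemma}\label{l:three}
Let $Y_0$ be a subspace of $Y$. A halving step for $Y$ can be built from three calls to a halving step for $Y/Y_0$ and three calls to a halving step for $Y_0$. The sample sizes and cost bounds of the six calls add.
\end{lemma}
\begin{proof}
Three calls for $Y/Y_0$ produce $C_1\subseteq C$ such that the image of $z(C_1)$ in the quotient has diameter at most $\frac18$. Fix $w_0\in C_1$ and form the state
\[
\widehat C=\left\{(w,y)\in C_1\times Y_0:\ \norm{z(w)-z(w_0)-y}_Y\le\tfrac18\right\},\qquad x(w,y):=x(w).
\]
This set is compact and convex. By the definition of the quotient norm it projects onto $C_1$, so passing to it costs nothing.

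On $\widehat C$, the coordinate $y$ has diameter at most $1+\frac14\le2$. Three calls for $Y_0$ reduce this diameter to $\frac14$. Let $C'$ be the projection of the resulting set to $C_1$. Projecting costs nothing, and $\diam z(C')\le\frac18+\frac14+\frac18=\frac12$.
\end{proof}

\begin{proposition}\label{p:halve}
There is a universal constant $K$ such that, for every $n\ge1$ and every real $m\ge n\eps$, every normed space $Y$ with $\dim Y\le m$ has a halving step on $n$ samples of cost at most $K\Err(m,n)$.
\end{proposition}
\begin{proof}
We use induction on $n$. If $n<21$, return a single point, at cost at most $2G\Theta^{1/p}\le10\Err(m,n)$.

Otherwise let $n'=\lfloor n/21\rfloor\ge n/42$, so that $\Err(m,n')\le42\Err(m,n)$. Apply Proposition~\ref{p:qs} with $\theta=1008^{-p}$. Then apply Lemma~\ref{l:three} to $Y_1\subseteq Y$ and to $Y_2\subseteq Y_1$. This builds a halving step for $Y$ from three calls for $Y/Y_1$, nine for $Y_1/Y_2$ and nine for $Y_2$. Give each call its own $n'$ samples.

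For $Y_1/Y_2$, use Lemma~\ref{l:euc} with $\lambda=2\kappa$. Since $\lambda^{2/p}\lesssim\theta^{-6/p}=1008^6$, each of these calls costs $O(\Err(m,n'))$.

The other twelve calls concern spaces of dimension at most $\theta m$. If $\theta m\ge n'\eps$, then by induction each costs at most $K\Err(\theta m,n')=\frac K{1008}\Err(m,n')$. If $\theta m<n'\eps$, use item 2 of Lemma~\ref{l:pin} with dimension bound $n'\eps$. Each call then costs $O(\Err(n'\eps,n'))$, which is $O(\Err(m,n'))$.

In both cases the total cost is at most
\[
\Par{\frac{12K}{1008}+O(1)}\cdot42\,\Err(m,n)=\Par{\frac K2+O(1)}\Err(m,n).
\]
The $O(1)$ term depends on neither $K$ nor $p$, so a large enough $K$ closes the induction.
\end{proof}

\section{Private ERM and SCO}

\subsection{Rates under Assumption~\ref{as:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n\eps\ge d$, both minima in the theorem are attained by their second terms. Apply items 1 and 3 of Lemma~\ref{l:pin} with $C=\X$, $m=d$, and $x$ and $z$ the identity.

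Now let $n\eps<d$, so that $\alpha_{\rm priv}=\Err(d,n)$. It suffices to achieve SCO error $O(\Err(d,n))$. The ERM bound then follows from Fact~\ref{f:resample}, or from \eqref{eq:diam} if $n<12$.

Let $B=\X-\X$, and let $Y$ be the span of $B$, normed so that $B$ is the unit ball. Define
\[
\tilde r(v)=2^{p-1}\min\{r(x)+r(y):x,y\in\X,\ x-y=v\},\qquad v\in B.
\]
Averaging two optimal pairs, and using $2^{p-1}(\norm u^p+\norm{u'}^p)\ge\norm{u-u'}^p$, shows that $\tilde r$ is a $(p,2^p\Theta)$-regularizer on $B$.

We construct sets $\X=\X_0\supseteq\X_1\supseteq\cdots$ with $\X_i-\X_i\subseteq2^{-i}B$. Given $\X_i$, fix $x_i\in\X_i$ and put $z_i(x)=2^i(x-x_i)\in B$. Then $z_i(\X_i)$ has diameter at most $1$ in $Y$, and $2^{-ip}\,\tilde r\circ z_i$ is a $(p,2^{(1-i)p}\Theta)$-regularizer on $\X_i$. Obtain $\X_{i+1}$ by applying Proposition~\ref{p:halve} to the domain $\X_i$, this regularizer and the map $z_i$, with $m=d$ and $n_i=\lfloor2^{-i/2}n/4\rfloor$ fresh samples. At the first index $I$ with $n_I=0$, stop and output any point of $\X_I$.

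Since $\sum_in_i\le n$, the algorithm is private. For $i<I$ we have $n_i\ge2^{-i/2}n/8$, so round $i$ costs at most
\[
K2^{1-i}\Err(d,n_i)\le16K\,2^{-i/2}\Err(d,n).
\]
These costs sum to $O(\Err(d,n))$. Finally $2^{-I}<16/n^2$. By \eqref{eq:diam}, $\Fpop$ varies on $\X_I$ by at most $32G\Theta^{1/p}/n^2\le32\Err(d,n)$.
\end{proof}

\subsection{Private ERM without a regularizer}

\begin{proof}[Proof of Theorem~\ref{thm:width}, items 1 and 2]
Let $h(\theta)=\max_{x\in\X}\ip\theta x$ and $\xi\sim\Nor(0,I)$.

\emph{Item 1.} After a linear change of variables, we may assume that $\norm\cdot\le|\cdot|$ and $\omega:=\E h(\xi)\le2\Gamma$. Each loss extends to a convex $G$-Lipschitz function on $\R^d$, so it has a subgradient of Euclidean norm at most $G$ at every point of $\X$.

The function $\Phi(\theta)=\E h(\theta+\xi)$ is smooth and convex, with $\Phi\ge h$, $\Phi(0)=\omega$ and $\nabla\Phi(\theta)\in\X$. Gaussian integration by parts gives
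\[
\operatorname{tr}\nabla^2\Phi(\theta)=\E\ip\xi{\nabla h(\theta+\xi)}\le\omega.
\]
Hence $\nabla^2\Phi\preceq\omega I$. By the heat equation, also $\E\Phi(\theta+u\xi)\le\Phi(\theta)+u^2\omega/2$ for all $u\in\R$.

Set $T=n^2$, $\sigma^2=8G^2\Lambda/\eps^2$ and $\theta_0=0$. For $0\le t<T$, let
\[
x_t=\nabla\Phi(\theta_t),\qquad\theta_{t+1}=\theta_t-\eta(g_t+\sigma\xi_t).
\]
Here $g_t$ is the average of the sample subgradients at $x_t$, and the $\xi_t$ are independent copies of $\xi$. Output the average of the $x_t$. This is private by Fact~\ref{f:gauss} with $\Delta=2G/n$. The two bounds on $\Phi$ give
\[
\E\Phi(\theta_{t+1})\le\E\Phi(\theta_t)-\eta\E\ip{g_t}{x_t}+\tfrac12\eta^2(G^2+\sigma^2)\omega.
\]
For a minimizer $x^\star$ of $F_\D$, we have $\E\Phi(\theta_T)\ge\E\ip{\theta_T}{x^\star}=-\eta\sum_t\E\ip{g_t}{x^\star}$. By convexity, the ERM error is at most
\[
\frac1T\sum_t\E\ip{g_t}{x_t-x^\star}\le\frac\omega{\eta T}+\frac\eta2(G^2+\sigma^2)\omega.
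\]
The best choice of $\eta$ makes this $\omega\sqrt{2(G^2+\sigma^2)/T}\le5G\omega\sqrt\Lambda/(n\eps)$.

\emph{Item 2.} Choose coordinates in which the unit ball of $\norm\cdot$ is in John position. Then $\norm\cdot\le|\cdot|$, and $I=\sum_ic_iu_iu_i^\top$ with $c_i>0$, $\sum_ic_i=d$ and $\norm{u_i}_*=1$. So we may write $\xi=\sum_i\sqrt{c_i}\gamma_iu_i$ with independent standard Gaussians $\gamma_i$.

The regularizer is $2$-strongly convex. Its conjugate $r^*(\theta)=\max_{x\in\X}(\ip\theta x-r(x))$ therefore satisfies $r^*(\theta+u)\le r^*(\theta)+\ip{\nabla r^*(\theta)}u+\frac14\norm u_*^2$, and $r^*(0)\le0$. Adding the terms of $\xi$ one at a time gives $\E r^*(a\xi)\le a^2d/4$ for $a>0$. Since $ah(\xi)\le r^*(a\xi)+\Theta$, we conclude that $\Gamma\le\inf_{a>0}(ad/4+\Theta/a)=\sqrt{d\Theta}$.
\end{proof}

Item 3 is proved in Appendix~\ref{app:every}.

\subsection{Applications}

We now prove the upper bounds of Theorem~\ref{thm:lp}. The lower bounds are in Appendix~\ref{app:lp}.

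\begin{proof}[Proof for $p\ge2$]
Fix $x_0\in\X$. By Clarkson's inequality (see \cite{BCL94}), $\norm{x-x_0}_p^p$ is a $(p,D^p)$-regularizer, and Theorem~\ref{thm:main} applies. For $p=\infty$, $\norm{x-x_0}_q^q$ is a $(q,dD^q)$-regularizer for every $q\ge2$, and we take $q$ sufficiently large.
\end{proof}

\begin{proof}[Proof for $1\le p\le2$]
We use the normalized norms $\norm v_{(q)}=d^{-1/q}\norm v_q$, which increase with $q$. Measuring $G$ and $D$ in $\norm\cdot_{(p)}$ leaves their product unchanged.

Let $t_j=2^{2^j-1}$ and $E_0=\{0\}$. For $j\ge1$, Proposition~\ref{p:gg} gives a subspace $E_j$ of codimension at most $d/t_j$ on which $\norm v_{(2)}\lesssim t_j\norm v_{(p)}$. Let $J=\lceil\log_2\kappa_p\rceil$ and $\X_{J+1}=\X$. For $j=J,J-1,\dots,0$, we apply Lemma~\ref{l:pin}, with exponent $2$ and $m=d/t_j$, to the domain $\X_{j+1}$ and the quotient map onto $\R^d/E_j$. The output $\X_j$ lies in a translate of $E_j$. Thus $\X_0$ is a single point, which we return.

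We claim that $\X_{j+1}$ has a $(2,O(2^jD^2))$-regularizer. For $q\in[p,2]$ with $q>1$ and $x_0\in\X_{j+1}$, the function $\norm{x-x_0}_{(q)}^2/(q-1)$ satisfies \eqref{eq:uc} with exponent $2$ in $\norm\cdot_{(q)}$ \cite{BCL94}, and hence in $\norm\cdot_{(p)}$. If $j=J$ and $\kappa_p=1/(p-1)$, take $q=p$.

In all other cases, every $v\in\X_{j+1}-\X_{j+1}$ satisfies $\norm v_{(2)}\lesssim t_{j+1}D$. For $j<J$ this holds because $v\in E_{j+1}$, and for $j=J$ because $t_{J+1}\ge d$. Put $\vartheta=2^{-j-1}$ and $\frac1q=\frac{1-\vartheta}p+\frac\vartheta2$. Then $q-1\ge\vartheta/2$, and H\"older's inequality gives $\norm v_{(q)}\lesssim t_{j+1}^\vartheta D\le2D$. This proves the claim.

For ERM, run step $j$ on the whole dataset with parameters $(2^{-j-1}\eps,2^{-j-1}\delta)$. The composition is private, and the empirical costs sum to at most a constant times
\[
\frac{GD\sqrt{d\Lambda}}{n\eps}\sum_{j\ge0}2^{3j/2}\sqrt{\frac{j+2}{t_j}}\lesssim\frac{GD\sqrt{d\Lambda}}{n\eps}.
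\]

For SCO, give step $j$ its own $\lfloor b_jn\rfloor$ samples, where $b_j=(2^{-j/2}+2^{-(J-j)/2})/7$, so that $\sum_jb_j\le1$. A step with no samples picks any nonempty fiber, at cost at most $GD\le GD/\sqrt{b_jn}$. The total cost is at most a constant times
\[
GD\sum_{j=0}^J2^{j/2}\Par{\frac{\sqrt{d\Lambda/t_j}}{b_jn\eps}+\frac1{\sqrt{b_jn}}}\lesssim GD\Par{\frac{\sqrt{d\Lambda}}{n\eps}+\sqrt{\frac{2^J}n}},
\]
and $2^J\le2\kappa_p$.
\end{proof}

\paragraph{Schatten norms and other spaces.} Clarkson's inequality also holds for Schatten-$p$ norms with $p\ge2$ (see \cite{BCL94}). The upper bounds in the last two rows of Table~\ref{tab} therefore hold for $d_1\times d_2$ matrices, with $d=d_1d_2$.

More generally, fix any uniformly convex Banach space. By Pisier's renorming theorem \cite{Pis75}, its unit ball has a $(p,\Theta)$-regularizer for some finite $p$ and $\Theta$. By Theorem~\ref{thm:main}, private SCO on the unit ball of any $d$-dimensional subspace needs at most a constant times $\sqrt{d\Lambda}/\eps$ samples. This constant depends only on the space and on the ratio of the target error to $G$.

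\appendix
\section{Lower bounds}

\subsection{$\ell_p$ norms}\label{app:lp}

By scaling, it suffices to treat $G=1$ and $\X=d^{-1/p}[-1,1]^d$, which has $\ell_p$ diameter $2$. Let $g_0=\lceil\Lambda/(4\eps)\rceil\le\Lambda/\eps$.

\begin{lemma}\label{l:fp}
Let $\delta\le c/n^2$. Suppose positive integers $k,b,a,g$ satisfy $kb\le d$, $kag\le n$, $b\ge288a^2\Lambda$ and $g\le g_0$. Then every private algorithm has ERM error at least $\frac{kag}{4n}(b/d)^{1/p}$ on linear losses that are $1$-Lipschitz in $\ell_p$.
\end{lemma}
\begin{proof}
Choose $k$ disjoint blocks of $b$ coordinates. Independently for each block $I$, draw $\theta$ uniformly from $[-1,1]^b$. Given $\theta$, draw independent $s_1,\dots,s_a\in\{\pm1\}^b$ with independent coordinates and mean $\theta$. Put $g$ copies of each loss $-b^{1/p-1}\ip{s_i}{x_I}$ in the dataset. Fill the remaining positions with zero losses.

Fix a block. Let $y=d^{1/p}\hat x_I\in[-1,1]^b$, where $\hat x$ is the output, and let $T_i=\ip y{s_i-\theta}\le2b$. Suppose the copies of $s_i$ were replaced by zero losses. Then $y$ and $s_i$ would be independent given $\theta$, and Hoeffding's inequality would give $T_i\le\sqrt{2b\Lambda}$ except with probability $e^{-\Lambda}$. By group privacy, on the actual dataset,
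\[
\Pr[T_i>\sqrt{2b\Lambda}]\le e^{g\eps}(e^{-\Lambda}+g\delta)\le8g\delta^{3/4}.
\]
For small enough $c$, it follows that $\sum_i\E T_i\le a\sqrt{2b\Lambda}+16bn\delta^{3/4}\le b/6$.

For a coordinate $\ell$, let $u(\theta_\ell)=\E[y_\ell\mid\theta_\ell]$, which is a polynomial. Differentiating the likelihood gives
\[
\E\Big[y_\ell\sum_i(s_{i\ell}-\theta_\ell)\ \Big|\ \theta_\ell\Big]=(1-\theta_\ell^2)u'(\theta_\ell).
\]
Integrating by parts and summing over $\ell$ yields $\sum_i\E T_i=2\E\ip y\theta$. Hence
\[
\sum_i\E\ip y{s_i}=(1+a/2)\sum_i\E T_i\le ab/4.
\]
The feasible choice $y=\operatorname{sign}\theta$ achieves $ab/2$. Summing over blocks, the expected excess risk is at least $\frac gn\,b^{1/p-1}d^{-1/p}\cdot\frac{kab}4$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:lp}]
Let $a_1=\lfloor\sqrt{d/(288\Lambda)}\rfloor\ge1$. Take $k=1$, $b=d$, $a=\min\{a_1,n\}$ and $g=\min\{g_0,\lfloor n/a\rfloor\}$. Then $ag\ge\min\{a_1g_0,n/2\}$. So Lemma~\ref{l:fp} gives ERM error $\Omega(\min\{1,\sqrt{d\Lambda}/(n\eps)\})$ for every $p$, which settles ERM for $p\le2$.

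For $p>2$, let $a=\lceil d/(n\eps)\rceil$. If $a>a_1$, then $n\eps\lesssim\sqrt{d\Lambda}$ and the preceding bound is $\Omega(1)$. Otherwise take $b=\lceil288a^2\Lambda\rceil\le d$, $k=\lfloor d/b\rfloor$ and $g=g_0$. Then $d/(a\eps)\lesssim kag\le d/(a\eps)\le n$, and Lemma~\ref{l:fp} gives error
\[
\Omega\Par{\frac d{an\eps}\Par{\frac{a^2\Lambda}d}^{1/p}}.
\]
This is the second row of Table~\ref{tab} when $n\eps\le d$, and the third row when $n\eps\ge d$.

By Fact~\ref{f:resample}, the ERM lower bounds for $12n$ samples are SCO lower bounds for $n$ samples. The terms in the last column are known non-private lower bounds; see \cite{NY83,ABRW12} for $p\ge2$ and \cite{DJW14} for $p=1$. For $1<p<2$, apply the $p=1$ bound on $\min\{d,\lfloor2^{1/(p-1)}\rfloor\}$ coordinates, where the $\ell_1$ and $\ell_p$ norms agree within a factor of $2$.
\end{proof}

\subsection{Arbitrary norms and domains}\label{app:every}

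\begin{proposition}[\cite{DNTT18}]\label{p:dntt}
Let $L,Q\subset\R^d$ be symmetric convex bodies, and let $\norm\cdot_Q$ be the norm with unit ball $Q$. There is a positive definite $\Sigma$ with $L\subseteq\{v:v^\top\Sigma^{-1}v\le1\}$ and
\[
\E_{\xi\sim\Nor(0,\Sigma)}\norm\xi_Q\lesssim\log^2(2d)\cdot\max_{k\le d}\ \max_A\ \vol_k\big(\{u\in\R^k:A^\top u\in Q\}\big)^{-1/k},
\]
where $A$ ranges over $k\times d$ matrices whose rows lie in $L$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:width}, item 3]
Let $V$ be the maximum of $k\vol_k(A\X)^{1/k}$ over $1\le k\le d$ and $k\times d$ matrices $A$ whose rows lie in the dual unit ball $L$. Apply Proposition~\ref{p:dntt} with the polar body $Q=(\X-\X)^\circ$. The condition on $\Sigma$ is the one in the definition of $\Gamma$, and $\{u:A^\top u\in Q\}=(A\X-A\X)^\circ$. For $A$ of rank $k$, the Bourgain--Milman \cite{BM87} and Rogers--Shephard \cite{RS57} inequalities give, in turn,
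\[
\vol_k((A\X-A\X)^\circ)^{-1/k}\lesssim k\vol_k(A\X-A\X)^{1/k}\le4k\vol_k(A\X)^{1/k}.
\]
Hence $\Gamma\lesssim V\log^2(2d)$, and it suffices to prove a lower bound of $\Omega(GV/(n\eps))$.

Fix $k$ and $A$ attaining $V$, and draw $b$ uniformly from $A\X$. For each $i\le k$, the dataset contains $g=\lfloor1/\eps\rfloor$ copies of the loss $G|(Ax)_i-b_i|$. This uses $kg\le n$ positions, and the remaining losses are zero. The minimum of $F_\D$ is $0$.

Given the other coordinates, $b_i$ is uniform on an interval, whose length we call $\ell_i$. Let $A_{-i}$ be $A$ without row $i$, and use the convention $\vol_0=1$. By the maximality of $V$,
\[
\E\frac1{\ell_i}=\frac{\vol_{k-1}(A_{-i}\X)}{\vol_k(A\X)}\le\frac{ek}V,\qquad\text{and so}\qquad\E\ell_i\ge\frac V{ek}.
\]

Pair each point $t$ in the left half of the interval with $t+\ell_i/2$. The two corresponding datasets differ in $g$ samples. Let $\pi_0$ be the probability that $(A\hat x)_i\ge t+\ell_i/4$ on the first, and $\pi_1$ the probability of the complementary event on the second. Group privacy gives $1-\pi_1\le e(\pi_0+\frac16)$, so $\pi_0+\pi_1\ge\frac15$. Averaging over the pairs gives $\E|(A\hat x)_i-b_i|\ge\E\ell_i/40$. Therefore
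\[
\E F_\D(\hat x)\ge\frac{Gg}n\cdot k\cdot\frac V{40ek}\gtrsim\frac{GV}{n\eps}.\qedhere
\]
\end{proof}

\end{document}
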